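# The Nash Gap at Fixed Points of Regularized Score Dynamics in $n$-Player Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In normal-form games, an entropy of weight $\epsilon$ leaves the fixed points of score-based learning with a Nash gap of $O(\epsilon)$. In Markov games, the learning dynamics of Zhu et al. (2021) multiplies each score by the visitation frequency of its state, so the regularizer can dominate at states that only a deviating player would reach. We determine how small a choice of regularizer can make the gap, when rewards lie in $[-1,1]$ and all states and players share one regularizer. For every discount factor $\gamma$, every $\epsilon\in(0,1)$ and every $\epsilon$-strongly convex regularizer, we construct a small two-player zero-sum game in which all trajectories converge to a profile with gap at least
$$\tfrac14\exp\Big(-\sqrt{2\ln(1/\gamma)\ln(1/\epsilon)}\Big).$$
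For fixed $\gamma$, an explicit barrier matches this bound at every fixed point of every $n$-player game, up to a factor polynomial in the game size and in $\ln(1/\epsilon)$. Among separable regularizers at least as curved as the entropy, the gap vanishes with $\epsilon$ in all games exactly when the regularizer is steeper than the logarithmic barrier. We also find the optimal exponents for games of horizon $H\ge3$ and bounded size. The upper bounds concern fixed points and do not assert convergence.

## Introduction

Markov games (MGs) model several players who act on a common, changing state (Shapley 1953). A policy profile is a Nash equilibrium if no player gains by deviating. A deviation can lead to states that the profile itself almost never visits, so a learning scheme has to control play at those states too.

Zhu et al. (2021) proposed the *continuous-time learning dynamics* (CTLD) for $n$-player MGs. Each player aggregates its visitation-weighted advantages into a score, and an $\epsilon$-strongly convex regularizer turns the score into a policy. Their convergence theorem covers $\mu$-hypomonotone games with finitely many fixed points and $\epsilon>2\mu$. If each payoff is also concave in the player's own policy, the limit is an equilibrium of the regularized game. With the Gibbs entropy its Nash gap is then $O(\epsilon)$.

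Concavity is a strong assumption, and it can fail for a single agent making two decisions. Zhu et al. nevertheless observe small gaps at small $\epsilon$ in their experiments, and they name the Tsallis and Burg entropies as alternative regularizers. This raises the question of how much accuracy survives without concavity when the regularizer may be chosen freely. We answer it for regularizers shared by all states and players, in three parts:

- **A lower bound for every regularizer.** Some two-player zero-sum game with $O_\gamma(1+\sqrt{\ln(1/\epsilon)})$ states has a globally attracting fixed point with gap at least $\frac14\exp(-\sqrt{2\ln(1/\gamma)\ln(1/\epsilon)})$. This decays more slowly than every power of $\epsilon$. One fixed 18-state game keeps the gap at least $\gamma/4$ for the Gibbs, Tsallis (index below one) and Burg entropies, at every $\epsilon$.
- **A matching regularizer.** A *log-normal barrier* attains the same rate at all fixed points, up to size and logarithmic factors. No concavity or exploration assumption is needed. Within a standard separable class, we characterize the regularizers whose gap vanishes.
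- **Exact finite-horizon exponents.** Over games of horizon $H\ge3$ and bounded size, the best gap is of order $\epsilon^{1/H}$ if the shape of the regularizer may depend on $\epsilon$. If a fixed shape is multiplied by $\epsilon$, the best exponent is
$$\kappa_H=\frac{(H-2)^{H-2}}{(H-1)^{H-1}+(H-2)^{H-2}}.$$

## Related work

Score-based learning with a regularizer was first developed for normal-form games (Leslie and Collins 2005; Coucheney, Gaujal, and Mertikopoulos 2015; Gao and Pavel 2021). Its fixed points are equilibria with control costs (van Damme 1987), and they approach Nash equilibria as the costs vanish. In sequential games, play can settle away from Nash equilibrium because behavior off the path is never tested (Fudenberg and Levine 1993). Our examples quantify a related effect.

For Markov decision processes (MDPs) and MGs, one approach adds the regularizer to the reward (Geist, Scherrer, and Pietquin 2019; Cen, Wei, and Chi 2021). Reward and regularizer then carry the same visitation weight, and the entropy has a bias of $O(\epsilon)$. Müller and Cayci (2024) obtain sharp rates for MDPs in that setting. In CTLD only the reward is weighted.

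The closest results concern the unweighted logarithmic barrier. Agarwal et al. (2021) bound the suboptimality of its stationary points in MDPs through a distribution mismatch coefficient. Zhang et al. (2022) extend the analysis to Markov potential games in which every policy visits every state. These bounds become vacuous without coverage. We show that the logarithmic barrier then fails, and that every steeper barrier succeeds. Chain-shaped MDPs have been used to exhibit vanishing gradients and slow convergence (Kakade and Langford 2002; Agarwal et al. 2021), and Li et al. (2021) also replicate states to dilute their visitation. We use both devices, but our bound holds for all regularizers and concerns the limit of learning rather than its speed.

## Background and terminology

An MG has $n$ players, a finite state set $\mathcal S$, finite action sets $\mathcal A^i$, rewards in $[-1,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho_0$. Write $|\mathcal A|=\max_i|\mathcal A^i|$. The *size* of the game is the triple $(n,|\mathcal S|,|\mathcal A|)$.

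For a profile $\boldsymbol\pi$ of stationary policies, let $V^i_{\boldsymbol\pi}(s)$ be player $i$'s discounted value. Let $Q^i_{\boldsymbol\pi}(s,a)$ be the value of its action $a$, averaged over the actions of the others. The advantage is $A^i_{\boldsymbol\pi}=Q^i_{\boldsymbol\pi}-V^i_{\boldsymbol\pi}$, the payoff is $u^i(\boldsymbol\pi)=\sum_s\rho_0(s)V^i_{\boldsymbol\pi}(s)$, and the visitation frequency is $\rho_{\boldsymbol\pi}(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s)$. The Nash gap is
$$\mathrm{NashConv}(\boldsymbol\pi)=\sum_i\Big[\max_{\pi_\dagger}u^i(\pi_\dagger,\boldsymbol\pi^{-i})-u^i(\boldsymbol\pi)\Big].$$

**Lemma 1 (Performance difference; Kakade and Langford 2002).** *With the expectation taken under $(\pi_\dagger,\boldsymbol\pi^{-i})$,*
$$u^i(\pi_\dagger,\boldsymbol\pi^{-i})-u^i(\boldsymbol\pi)=\mathbb E\sum_{k\ge0}\gamma^kA^i_{\boldsymbol\pi}(s_k,a^i_k).$$

An *$\epsilon$-regularizer* specifies, for each number of actions, a proper lower semicontinuous function $h$ on the simplex that is $\epsilon$-strongly convex in the $L^1$-norm. It may take the value $+\infty$, and it need not be smooth, separable or symmetric. The same regularizer is used at all states and by all players. Its choice map is
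$$\sigma(y)=\arg\max_p\{\langle y,p\rangle-h(p)\}.$$

Let $[w^i(\boldsymbol\pi)](s,a)=\rho_{\boldsymbol\pi}(s)A^i_{\boldsymbol\pi}(s,a)$, and let $\boldsymbol\sigma$ apply $\sigma$ to each player and state. For a learning rate $\eta>0$, the continuous-time and discrete-time schemes of Zhu et al. are
$$\dot{\boldsymbol y}_t=\eta\big(\boldsymbol w(\boldsymbol\pi_t)-\boldsymbol y_t\big),\qquad \boldsymbol\pi_t=\boldsymbol\sigma(\boldsymbol y_t),\tag{CTLD}$$
$$\boldsymbol y_{l+1}=\boldsymbol y_l+\alpha_l\eta\big(\boldsymbol w(\boldsymbol\pi_l)+\boldsymbol\xi_l-\boldsymbol y_l\big),\qquad \boldsymbol\pi_l=\boldsymbol\sigma(\boldsymbol y_l).\tag{DTLD}$$
We assume that the noise $\boldsymbol\xi_l$ is a martingale difference sequence with bounded second moments. The steps $\alpha_l>0$ are deterministic, with $\sum\alpha_l=\infty$ and $\sum\alpha_l^2<\infty$.

We call a profile $\bar{\boldsymbol\pi}$ a *fixed point* if $\bar{\boldsymbol\pi}=\boldsymbol\sigma(\boldsymbol w(\bar{\boldsymbol\pi}))$. Equivalently,
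$$\bar\pi^i(\cdot|s)=\sigma\big(\rho_{\bar{\boldsymbol\pi}}(s)\,Q^i_{\bar{\boldsymbol\pi}}(s,\cdot)\big)\quad\text{for all } i,s.\tag{1}$$
Fixed points exist by Brouwer's theorem. We call one the *global attractor* if, from every initial score, the policies converge to it under CTLD and almost surely under DTLD. It is then the only fixed point.

Throughout, for $0<\epsilon<1$,
$$b=\ln\frac1\gamma,\qquad \Lambda_\epsilon=\exp\Big(-\sqrt{2b\ln(1/\epsilon)}\Big),\qquad H_\epsilon=\Big\lceil\sqrt{2\ln(1/\epsilon)/b}\,\Big\rceil .$$
Proofs are given in the Appendices.

## Accuracy limit of the learning scheme

### Toll games

Our games have two actions, *pay* and *pass*. We label them so that $\sigma(0)$ pays with probability at least $1/2$. Let $g(z)$ be the probability of paying when the score of passing exceeds that of paying by $z$. As a function of this probability, $h$ is $4\epsilon$-strongly convex. Hence $g$ is $1/(4\epsilon)$-Lipschitz, and
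$$g(z)\ge\tfrac14\qquad\text{for }0\le z\le\epsilon.\tag{2}$$

For integers $\ell\ge0$, $m\ge1$ and reals $d,q\in(0,\gamma^\ell]$, the two-player zero-sum *toll game* $T(\ell,m,d,q)$ is defined as follows.

***1) States:*** Levels $0,\dots,\ell-1$ have one state each, and level $\ell$ has $m$ states. There is also an absorbing state with zero reward. Play starts at a uniformly random state of level $0$.

***2) Rewards:*** A player who pays at level $k$ transfers a toll $\tau_k$ to the opponent. The tolls are $\tau_k=d\gamma^{-k}$ for $k<\ell$, and $\tau_\ell=q\gamma^{-\ell}$.

***3) Transitions:*** If $k<\ell$ and at least one player pays, play moves to a uniformly random state of level $k+1$. Otherwise it is absorbed.

Always passing is a Nash equilibrium. However, as the players learn to pass at the early levels, the last level loses its visitation and the regularizer takes over there. A deviator can then pay a few small tolls in order to collect a large one.

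**Lemma 2.** *Let $z_0=d$ and $z_{k+1}=z_k\,g(z_k)(2-g(z_k))$. For every $\epsilon$-regularizer, $T(\ell,m,d,q)$ has a global attractor $\bar{\boldsymbol\pi}$. It is symmetric in the players, and*
$$\mathrm{NashConv}(\bar{\boldsymbol\pi})\ge 2q\,g\Big(\frac{qz_\ell}{md}\Big)-2\ell d .$$

### Lower bound for every regularizer

The choice map sees only the product of visitation and toll. It cannot tell a small toll at a frequent state from a large toll at a rare state. In the first case it should pay often, so that later states are visited. In the second case it should pay seldom. The next lemma makes this conflict precise.

**Lemma 3.** *Let $H\ge1$ be an integer, $0<\delta\le\gamma^{H-1}$, $m=8H$ and $d=\delta/m$. Suppose that the global attractor of every $T(\ell,m,d,q)$ with $\ell\le H-1$ has $\mathrm{NashConv}<\delta/4$. Then*
$$z_{H-1}>\epsilon\qquad\text{and}\qquad z_\ell<\delta\gamma^{-\ell}z_{\ell-1}\quad(1\le\ell\le H-1).$$
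*Consequently $\delta>\epsilon^{1/H}\gamma^{(H-1)/2}$.*

Choosing the best number of levels gives the main lower bound.

**Theorem 1.** *For all $\gamma,\epsilon\in(0,1)$ and every $\epsilon$-regularizer, there is a two-player zero-sum MG with two actions per player and at most $9H_\epsilon$ states that has a global attractor with*
$$\mathrm{NashConv}\ge\Lambda_\epsilon/4 .$$

Here the game depends on $\epsilon$ and on the regularizer. The bound does not depend on the initialization or the learning rate. It also covers DTLD with averaging over the whole history.

If one player is frozen at the attractor, the other faces an MDP in which (1) still holds. Equation (1) is the first-order condition for maximizing $u^i-\sum_sh(\pi^i(\cdot|s))$. So every $\epsilon$-regularizer also has, in some MDP, a stationary point that is at least $\Lambda_\epsilon/8$ suboptimal.

## Optimal regularizer design

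### Regularizers with vanishing gap

**Definition 1 (Kernel).** A *kernel* is a function $\theta\in C^2((0,1])$ with $\theta''(p)\ge1/p$, extended to $0$ by its limit. It defines $h(p)=\epsilon\sum_a\theta(p_a)$. Linear terms do not affect the choice map, so we assume $\theta'(1)\le0$ and write $\Psi=-\theta'$.

This $h$ is an $\epsilon$-regularizer, because $\sum_av_a^2/p_a\ge\|v\|_1^2$ on the simplex. The Gibbs, Tsallis and Burg entropies have $\theta''(p)=p^{-\zeta}$ with $\zeta=1$, $1<\zeta<2$ and $\zeta=2$, respectively. The Burg entropy is the logarithmic barrier, for which $p\Psi(p)=1$.

**Theorem 2.** *Fix $\gamma$ and a kernel.*

*1) If $p\Psi(p)\to\infty$ as $p\to0$, then the $\mathrm{NashConv}$ of all fixed points tends to $0$ as $\epsilon\to0$, uniformly over MGs of a given size.*

*2) Otherwise, there is one toll game whose global attractor has $\mathrm{NashConv}\ge\gamma/4$ along a sequence $\epsilon\to0$.*

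*3) If $\theta''(p)\le p^{-2}$ for all $p$, then the global attractor of the 18-state game $T(1,16,\gamma/8,\gamma)$ has $\mathrm{NashConv}\ge\gamma/4$ for every $\epsilon>0$.*

Part 3 shows that the concavity assumption of Zhu et al. cannot be dropped, even in zero-sum games where the scores converge globally. With the Gibbs entropy and small $\epsilon$, this regularized game has no equilibrium at all. Any equilibrium would satisfy (1) and have gap $O(\epsilon)$.

### Log-normal barrier

Lemma 3 suggests how to meet the lower bound. The probability of a mistake may grow by a factor $1/\gamma$ per level, since discounting cancels this growth. A mistake probability $p$ corresponds to a score of about $\epsilon\Psi(p)$, and it leaves a score of about $\epsilon\gamma p\Psi(p)$ at the next level. We therefore want $\Psi(p/\gamma)$ to be proportional to $p\Psi(p)$. This equation is solved by
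$$\Psi(p)=\exp\Big(\frac{\ln^2(M/p)}{2b}\Big),\qquad M=2\gamma^{-3/2}.\tag{3}$$
We call $\theta(p)=\int_p^1\Psi$ the *log-normal barrier*. It depends only on $\gamma$.

**Theorem 3.** *The log-normal barrier is a kernel. With this kernel, for every $\epsilon\in(0,1)$, every fixed point of every $n$-player MG with discount factor $\gamma$ satisfies*
$$\mathrm{NashConv}\le\frac{2n}{1-\gamma}\Big(M|\mathcal S||\mathcal A|H_\epsilon+\frac1{1-\gamma}\Big)\Lambda_\epsilon .$$

Theorems 1 and 3 together determine the optimal rate, including the constant in the exponent.

**Corollary 1.** *Fix $\gamma$. Take the supremum of $\mathrm{NashConv}$ over all fixed points of MGs with $n,|\mathcal S|,|\mathcal A|\le9H_\epsilon$, and let $E(\epsilon)$ be its infimum over $\epsilon$-regularizers. Then $\Lambda_\epsilon/4\le E(\epsilon)\le C_\gamma H_\epsilon^4\Lambda_\epsilon$ for a constant $C_\gamma$. In particular, as $\epsilon\to0$,*
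$$\ln\frac1{E(\epsilon)}=\sqrt{2\ln(1/\gamma)\ln(1/\epsilon)}+O_\gamma\big(\ln\ln(1/\epsilon)\big).$$

### Finite-horizon games

An MG has *horizon $H$* if, whatever the players do, it reaches an absorbing zero-reward state within $H$ moves. Polynomial rates are now possible. They depend on whether the regularizer is redesigned for each $\epsilon$ or only rescaled.

**Theorem 4.** *Let $H\ge3$ and $0<\epsilon<1$. Constants in $O(\cdot)$ may depend on $\gamma$, $H$, the size of the game and the shape $h_1$ below, but not on rewards, transitions or $\rho_0$.*

*1) For every $\epsilon$-regularizer, some toll game with horizon $H$ and at most $9H$ states has $\mathrm{NashConv}\ge\gamma^{H-1}\epsilon^{1/H}/4$ at its global attractor. The Gibbs entropy restricted to $\{p:p_a\ge\epsilon^{1/H}/|\mathcal A^i|\}$ gives $O(\epsilon^{1/H})$ at all fixed points of all horizon-$H$ games.*

*2) Let $h=\epsilon h_1$ for a fixed $1$-regularizer $h_1$. If all fixed points of all horizon-$H$ games have $\mathrm{NashConv}=O(\epsilon^\kappa)$, then $\kappa\le\kappa_H$.*

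*3) The kernel $\theta(p)=p^{-(H-2)}/(H-2)$ gives $O(\epsilon^{\kappa_H})$ at all fixed points of all horizon-$H$ games.*

The first values are $\kappa_3=1/5$, $\kappa_4=4/31$ and $\kappa_5=27/283$. As $H$ grows, $\kappa_H\sim1/(eH)$, so fixing the shape costs a factor $e$ in the exponent.

The probability floor in part 1 is a standard device (Selten 1975; Daskalakis, Foster, and Golowich 2020). Part 2 reduces to a delay difference inequality. Its critical constant is known from oscillation theory (Erbe and Zhang 1989), and we include a proof of the finite version that we need.

## Numerical examples

The following values come from closed-form expressions. Take $\gamma=0.9$, the Gibbs entropy and the three-state game $T(1,1,d,q)$ with $d=0.1$ and $q=0.9$. The attractor pays with probabilities $p_0=g(d)$ and $p_1=g(qp_0(2-p_0))$, where $g(z)=1/(1+e^{z/\epsilon})$. Its gap is $2dp_0+2\max\{qp_1-d,\;qp_0p_1\}$.

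| $\epsilon$ | $\to\infty$ | $0.1$ | $0.05$ | $0.025$ | $0.01$ | $\to0$ |
|---|---|---|---|---|---|---|
| NashConv | 0.800 | 0.061 | 0.028 | 0.194 | 0.696 | 0.700 |

Lowering $\epsilon$ helps at first. The gap then returns almost to that of uniformly random play.

Theorem 1 limits what any other regularizer can do. For $\gamma=0.99$, a guarantee of $\mathrm{NashConv}\le0.01$ on all toll games requires $\Lambda_\epsilon\le0.04$, and hence $\epsilon<10^{-223}$.

## Conclusion

We have determined, up to size and logarithmic factors, the best worst-case Nash gap that a shared regularizer can give the fixed points of CTLD. The lower bound holds in zero-sum games where learning converges globally. The usual entropies have a gap that does not vanish, while the log-normal barrier attains the optimal rate.

Some questions remain. Our upper bounds describe exact fixed points, and it is open in which games the steep barriers also give convergence at small $\epsilon$. Our lower bounds do not cover regularizers that vary with the state or are weighted by visitation. In particular, they do not cover the sampled loss in the neural algorithm of Zhu et al., which sums the regularizer over visited states.

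## Appendices

### A. Proof of Lemma 2

Both schemes have the following tracking property.

(F) *If a linear functional of $\boldsymbol w(\boldsymbol\pi_t)$ converges, then the same functional of $\boldsymbol y_t$ converges to the same limit.*

For CTLD this follows from $\boldsymbol y_t=e^{-\eta t}\boldsymbol y_0+\eta\int_0^te^{-\eta(t-t')}\boldsymbol w(\boldsymbol\pi_{t'})\,dt'$. For DTLD, the series $\sum\alpha_l\boldsymbol\xi_l$ is an $L^2$-bounded martingale, so $\boldsymbol e_l=\eta\sum_{j\ge l}\alpha_j\boldsymbol\xi_j\to0$ almost surely. The sequence $\tilde{\boldsymbol y}_l=\boldsymbol y_l+\boldsymbol e_l$ satisfies
$$\tilde{\boldsymbol y}_{l+1}=(1-\alpha_l\eta)\tilde{\boldsymbol y}_l+\alpha_l\eta\big(\boldsymbol w(\boldsymbol\pi_l)+\boldsymbol e_l\big).$$
Since $\alpha_l\to0$ and $\sum\alpha_l=\infty$, (F) follows.

At a state $s$ of level $k$, let $p^i$ be player $i$'s current probability of paying. Let $\bar V^i_{k+1}$ be its current average value over level $k+1$, with $\bar V^i_{\ell+1}=0$. Then $\rho(s)\le1$, and
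$$Q^i(s,\text{pass})-Q^i(s,\text{pay})=\tau_k-\gamma(1-p^{-i})\bar V^i_{k+1},\tag{4}$$
$$|V^i(s)|\le\tau_k|p^1-p^2|+|\bar V^i_{k+1}|.\tag{5}$$

We first show by backward induction that all values tend to $0$. Suppose $\bar V^i_{k+1}\to0$ for both players. Then (4) tends to $\tau_k$ for both. By (F), the difference between the two players' pass-minus-pay scores at $s$ tends to $0$. Since $g$ is Lipschitz, $p^1-p^2\to0$. Now (5) gives $V^i(s)\to0$.

We next show by forward induction that the total visitation of level $k$ tends to $\gamma^kz_k/d$. This holds for $k=0$. If it holds for some $k<\ell$, then by (4) and (F) both score differences at level $k$ tend to $z_k$. Both players therefore pay with limiting probability $g(z_k)$. Play continues with limiting probability $g(z_k)(2-g(z_k))$, which proves the claim for $k+1$.

At each state of level $\ell$, the score differences thus tend to $qz_\ell/(md)$. At the absorbing state the scores tend to $0$. So the policies converge to a symmetric profile $\bar{\boldsymbol\pi}$ that does not depend on the initial score. By (F) and continuity, the scores converge to $\boldsymbol w(\bar{\boldsymbol\pi})$, and $\bar{\boldsymbol\pi}$ is a fixed point.

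Both payoffs at $\bar{\boldsymbol\pi}$ are $0$. Let one player pay at all levels below $\ell$ and pass at level $\ell$. It loses at most $\gamma^k\tau_k=d$ at each level $k<\ell$. It reaches level $\ell$ with certainty and gains $q\,g(qz_\ell/(md))$ there. Adding the gains of the two players proves the lemma. ∎

### B. Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* We have $md=\delta$ and $2\ell d\le\delta/4$. So the hypothesis and Lemma 2 give
$$q\,g(qz_\ell/\delta)<\delta/4\qquad\text{for all }0\le\ell\le H-1,\ 0<q\le\gamma^\ell.\tag{6}$$
Taking $q=\delta$ gives $g(z_\ell)<1/4$. By (2), $z_\ell>\epsilon$ for every $\ell\le H-1$.

Suppose that $z_\ell\ge\delta\gamma^{-\ell}z_{\ell-1}$ for some $\ell\ge1$. Then $q=\delta z_{\ell-1}/z_\ell$ lies in $(0,\gamma^\ell]$. For this $q$, the left side of (6) equals
$$\frac{\delta z_{\ell-1}g(z_{\ell-1})}{z_\ell}=\frac{\delta}{2-g(z_{\ell-1})}\ge\frac\delta2,$$
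a contradiction. Multiplying the resulting inequalities and using $z_0\le\delta$, we get $\epsilon<z_{H-1}\le\delta^H\gamma^{-H(H-1)/2}$. ∎

*Proof of Theorem 1.* Let $x=\sqrt{2\ln(1/\epsilon)/b}$, so that $\Lambda_\epsilon=\gamma^x$ and $\epsilon=\gamma^{x^2/2}$. Take $H=H_\epsilon$ and $\delta=\Lambda_\epsilon$. Since $H-1<x\le H$, we have $\delta\le\gamma^{H-1}$ and
$$\epsilon^{1/H}\gamma^{(H-1)/2}=\gamma^{x^2/(2H)+(H-1)/2}\ge\gamma^x=\delta .$$
The conclusion of Lemma 3 fails, so one of its toll games has $\mathrm{NashConv}\ge\delta/4$. That game has $\ell+8H+1\le9H$ states. ∎

### C. A bound on the gain from deviating

Fix a kernel, a fixed point and a player $i$, and drop the index $i$. Put $N=|\mathcal A^i|$, $W=2/(1-\gamma)$ and $K=\Psi(1/N)$. The function $\Psi$ decreases strictly from $+\infty$ to $\Psi(1)\ge0$. Let $G$ be its inverse, extended by $G=1$ on $[0,\Psi(1)]$. Define
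$$\Delta(s,a)=\max_{a'}Q(s,a')-Q(s,a),\qquad R(s)=\sum_a\pi(a|s)\Delta(s,a).$$
Both lie in $[0,W]$, and $A(s,a)=R(s)-\Delta(s,a)$.

Since $\Psi(0+)=\infty$, the maximizer in (1) has full support. Its first-order condition is
$$\Psi(\pi(a|s))=\rho(s)\Delta(s,a)/\epsilon+\Psi(\pi(a^\circ|s)),$$
where $a^\circ$ maximizes $Q(s,\cdot)$. The action $a^\circ$ has the largest probability, so the last term lies in $[0,K]$. Therefore
$$G\big(\rho(s)\Delta(s,a)/\epsilon+K\big)\le\pi(a|s)\le G\big(\rho(s)\Delta(s,a)/\epsilon\big).\tag{7}$$

Let $a^*(\cdot)$ be a deterministic stationary best response. When it is played against the others, let $\mathcal P^*$ be the transition matrix and $\nu_k$ the law of $s_k$. The flow equation for $\rho$ gives, for any regularizer,
$$\rho\ge\nu_0,\qquad \rho(s')\ge\gamma\sum_s\rho(s)\,\pi(a^*(s)|s)\,\mathcal P^*(s'|s).\tag{8}$$

**Lemma 4.** *Define*
$$\varphi(\lambda)=\inf_{x\ge\lambda}xG(x+K),\qquad \omega(\lambda)=\max_{0\le v\le1}vG(v\lambda),$$
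*and let $\lambda_0=W/\epsilon$ and $\lambda_{k+1}=\gamma\varphi(\lambda_k)$. The player's gain from a best response is at most*
$$W\sum_{k\ge0}\gamma^k\min\{1,\ |\mathcal S|N\omega(\lambda_k)\}.$$

*Proof.* Put $x(s)=W\rho(s)/\epsilon$. We claim that $x(s)\ge\lambda_k\nu_k(s)$ for all $k$ and $s$. For $k=0$ this follows from (8). Assume it for $k$. By (7),
$$x(s)\,\pi(a^*(s)|s)\ge x(s)\,G(x(s)+K)\ge\nu_k(s)\varphi(\lambda_k).$$
If $x(s)\ge\lambda_k$, the second inequality follows from the definition of $\varphi$ and $\nu_k(s)\le1$. If $x(s)<\lambda_k$, the middle term is at least $\nu_k(s)\lambda_kG(\lambda_k+K)$, which again suffices. Substituting into (8) proves the claim for $k+1$.

By (7), $R(s)\le NW\omega(x(s))$. The function $\omega$ is nonincreasing, and $\nu\omega(\nu\lambda)\le\omega(\lambda)$ for $\nu\in[0,1]$. Hence $\nu_k(s)R(s)\le NW\omega(\lambda_k)$ for each $s$. Also $\sum_s\nu_k(s)R(s)\le W$. By Lemma 1, the gain is at most $\sum_k\gamma^k\sum_s\nu_k(s)R(s)$, and the bound follows. ∎

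### D. Proof of Theorem 2

Let $h=\epsilon h_1$ for any $1$-regularizer $h_1$, and let $g_1$ be the function $g$ at $\epsilon=1$. Then $g(z)=g_1(z/\epsilon)$.

**Lemma 5.** *Suppose $xg_1(x)\le C$ for some $x>0$ and a positive integer $C$. At $\epsilon=\gamma/(8x)$, the global attractor of $T(1,16C,\gamma/8,\gamma)$ has $\mathrm{NashConv}\ge\gamma/4$.*

*Proof.* Here $d=\epsilon x$, so $z_1\le2\epsilon xg_1(x)\le2C\epsilon$. Thus $qz_1/(md)=z_1/(2C)\le\epsilon$. Lemma 2 and (2) give a gap of at least $\gamma/2-\gamma/4$. ∎

*Part 1.* The hypothesis says that $xG(x)\to\infty$, so $\varphi(\lambda)\to\infty$ as $\lambda\to\infty$. Each $\lambda_k$ therefore tends to infinity as $\epsilon\to0$. Moreover $\omega(\lambda)\le\max\{\lambda^{-1/2},G(\lambda^{1/2})\}\to0$. By dominated convergence, the bound of Lemma 4 tends to $0$. For fixed $\gamma$, that bound depends on the game only through $|\mathcal S|$ and $N$.

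*Parts 2 and 3.* For $p\in(0,1/2)$ we have $g_1(x)=p$ at $x=\Psi(p)-\Psi(1-p)$. This $x$ ranges over $(0,\infty)$ and tends to infinity as $p\to0$. Also $xg_1(x)\le p\Psi(p)$.

If $p\Psi(p)$ does not tend to infinity, then $xg_1(x)$ is bounded along a sequence $x\to\infty$, and Lemma 5 gives part 2. If $\theta''(p)\le p^{-2}$, then $x=\int_p^{1-p}\theta''\le1/p$. So Lemma 5 applies with $C=1$ for every $x>0$, which gives part 3. ∎

### E. Proof of Theorem 3

Write $L=\ln(M/p)$, and note that $L>b$ on $(0,1]$. Then $\theta''(p)=L\Psi(p)/(bp)\ge1/p$, so $\theta$ is a kernel.

The product $p\Psi(p)=M\exp(L^2/(2b)-L)$ increases with $L$. So $xG(x)$ is nondecreasing on $[0,\infty)$, and $\omega=G$. If $p\le1/N$ and $x\ge\Psi(p)$, then $x\ge K$ and
$$xG(x+K)\ge\tfrac12\cdot2xG(2x)\ge\tfrac12p\Psi(p).$$
Expanding $(L-b)^2$ in (3) gives $\Psi(p/\gamma)=\frac\gamma2p\Psi(p)$ for $p\le\gamma$. Together these yield
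$$\gamma\varphi(\Psi(p))\ge\Psi(p/\gamma)\qquad\text{for }p\le\gamma/N.\tag{9}$$

Let $p_k=M\Lambda_\epsilon\gamma^{-k}$. We claim that $\lambda_k\ge\Psi(p_k)$ whenever $p_k\le1/N$. For $k=0$ this holds because $\Psi(p_0)=1/\epsilon$. The induction step follows from (9), since $\varphi$ is nondecreasing.

Thus $\omega(\lambda_k)\le p_k$ when $p_k\le1/N$. When $p_k>1/N$, we have $\gamma^k<NM\Lambda_\epsilon$. In both cases the $k$-th term of the sum in Lemma 4 is at most $|\mathcal S|NM\Lambda_\epsilon$. Use this bound for $k<H_\epsilon$. The remaining terms sum to at most $\gamma^{H_\epsilon}/(1-\gamma)\le\Lambda_\epsilon/(1-\gamma)$. Multiplying by $W$ and adding over the players proves the theorem. ∎

### F. Proof of Theorem 4

Put $j=H-2$, $\beta=j/(j+1)$ and
$$c_*=\max_{0\le v\le1}(1-v)v^j=(1-\beta)\beta^j .$$
Then $\kappa_H=c_*/(1+c_*)$. Toll games with $\ell\le H-1$ have horizon $H$.

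*Part 1.* The conclusion of Lemma 3 fails for $\delta=\gamma^{H-1}\epsilon^{1/H}$, which gives the lower bound.

For the upper bound let $f=\epsilon^{1/H}$, and use the notation of Appendix C. Compare the maximizer in (1) with the distribution that plays greedily with probability $1-f$ and uniformly otherwise. This gives $\rho(s)R(s)\le\rho(s)fW+\epsilon\ln N$. By (8), $\rho\ge(\gamma f/N)^k\nu_k$. Lemma 1 then bounds the gain by
$$\sum_{k<H}\gamma^k\sum_s\nu_k(s)R(s)\le HfW+H|\mathcal S|(N/f)^{H-1}\epsilon\ln N=O(f).$$

*Part 2.* Suppose that $\kappa>\kappa_H$. Let $\psi(x)=xg_1(x)(2-g_1(x))$, so that $\psi(x)\le x$. Write $\psi^k$ for its $k$-th iterate. The gap tends to $0$ in each fixed horizon-$H$ game, so Lemma 5 forces $xg_1(x)\to\infty$. Hence $\psi(x)\to\infty$ as $x\to\infty$.

Choose $c_*<c<c'$ with $\kappa'=c'/(1+c')<\kappa$. The games in Lemma 3 have bounded size, so its hypothesis holds with $\delta=\epsilon^{\kappa'}$ for all small $\epsilon$. Put $x=z_0/\epsilon=\epsilon^{\kappa'-1}/(8H)$. Then $\delta=(8Hx)^{-c'}$ and $z_k=\epsilon\psi^k(x)$. The case $\ell=H-1$ of Lemma 3 now gives an $x_*\ge e$ such that
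$$\psi^{j+1}(x)\le x^{-c}\,\psi^j(x)\qquad\text{for all }x\ge x_*.\tag{10}$$

Fix an integer $J>1/(c-c_*)$. Since $\psi\to\infty$, we can choose $x$ with $\psi^k(x)\ge x_*$ for all $0\le k\le Jj+1$. Let $L_k=\ln\psi^k(x)$ and $r_k=L_{k+1}/L_k$. Then $r_k\in(0,1]$ for $k\le Jj$. Applying (10) at $\psi^{k-j}(x)$ gives $L_{k+1}\le L_k-cL_{k-j}$, that is,
$$r_k\le1-\frac{c}{r_{k-j}\cdots r_{k-1}}\qquad(j\le k\le Jj).$$

We show by induction on $l\le J$ that $r_k\le v_l:=1-l(c-c_*)$ whenever $lj\le k\le Jj$. This is clear for $l=0$. If it holds for some $l<J$, then $v_l\in(0,1]$. For $(l+1)j\le k\le Jj$ we obtain
$$r_k\le1-\frac c{v_l^{\,j}}=v_l-\frac{c-(1-v_l)v_l^{\,j}}{v_l^{\,j}}\le v_l-(c-c_*)=v_{l+1}.$$
At $l=J$ this gives $r_{Jj}<0$, a contradiction.

*Part 3.* Here $\Psi(p)=p^{-(H-1)}$ and $G(x)=\min\{1,x^{\beta-1}\}$. We write $\lesssim$ and $\gtrsim$ for inequalities up to constants that depend on $\gamma$, $H$ and the size. By Lemma 1, a player's gain equals
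$$\sum_{(s_0,\dots,s_{H-1})}P\sum_{k<H}\gamma^k\big(R(s_k)-\Delta(s_k,a^*(s_k))\big),$$
where $P$ is the probability of the path under the best response. There are at most $|\mathcal S|^H$ paths, so it suffices to bound one positive term.

Fix such a path and let $\bar R=\max_kR(s_k)$. The term is at most $HP\bar R$. Because it is positive, $\Delta(s_k,a^*(s_k))\le H\gamma^{-H}\bar R$ for every $k$. Put $v=\bar R/\epsilon$. If $v<1$ the term is at most $H\epsilon$, so assume $v\ge1$.

Let $x_k=\rho(s_k)v$, and let $P_k$ be the probability of the prefix $(s_0,\dots,s_k)$. By (7), $\pi(a^*(s_k)|s_k)\gtrsim\min\{1,x_k^{\beta-1}\}$. Then (8) gives
$$x_0\ge P_0v,\qquad x_{k+1}\gtrsim\frac{P_{k+1}}{P_k}\min\{x_k,x_k^\beta\}.$$
Since $P_k\le1\le v$, induction yields $x_k\gtrsim P_kv^{\beta^k}\ge Pv^{\beta^{H-1}}$ for all $k<H$.

By (7), $R(s)\le NW^\beta(\rho(s)/\epsilon)^{\beta-1}$. At an index $k$ with $R(s_k)=\bar R$, this reads $\bar R\lesssim(\bar R/x_k)^{1-\beta}$. Hence
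$$\bar R\lesssim x_k^{-(1-\beta)/\beta}\lesssim P^{-(1-\beta)/\beta}\,v^{-c_*}\le P^{-1}v^{-c_*}.$$
The last step uses $\beta\ge1/2$, which holds because $H\ge3$. Therefore
$$P\bar R\lesssim(\epsilon/\bar R)^{c_*}\le\big(\epsilon/(P\bar R)\big)^{c_*},$$
and so $P\bar R\lesssim\epsilon^{c_*/(1+c_*)}=\epsilon^{\kappa_H}$. Adding over paths and players completes the proof. ∎
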